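# Sparse marginal risk diversification with unknown correlations: sharp bounds and hidden convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The JMV model of Li and Zhang diversifies risk through the marginal risk of Zhu, Li and Sun, which splits each covariance between two assets in proportion to their variances. We ask what this diversification guarantees when the variances are known and the correlations are not. For distinct variances, we bound every holding of a portfolio with prescribed positive marginal risks from both sides. The bounds are explicit, hold for all correlation matrices, and are attained. We then study long-only portfolios without a return term, when the correlations are at most $\rho\in(0,1]$ in absolute value. With equal sparsity weights and explicit conditions on the regularization parameters, the worst-case JMV model can be nonconvex but has exactly one KKT point. This point is the global minimizer, and the accelerated proximal gradient algorithm converges to it linearly from every feasible start. If a limit of $K$ assets replaces the sparsity penalty, it is optimal to use the $K$ assets of lowest variance. Equalizing their marginal risks under the worst-case correlations minimizes the worst-case maximum marginal risk. The proofs rest on a spectral factorization of the marginal risk.

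**Keywords** Marginal risk · Sparse portfolio selection · Correlation uncertainty · Spectral factorization · Hidden convexity

## 1 Introduction

Risk diversification matters most in a falling market, which is also when correlations tend to rise [11]. An investor who spreads risk according to an estimated covariance matrix should therefore know which guarantees survive if the estimated correlations are wrong.

Zhu et al. [19] measured the contribution of an asset by a marginal risk that divides each covariance according to the variances of the two assets. Controlling it leads to nonconvex quadratic constraints, which they handled by branch-and-bound. Related models are treated in [5, 10]. Li and Zhang [9] combined a penalty on unequal marginal risks with a sparsity penalty in the JMV model, and applied the accelerated proximal gradient (APG) algorithm of [16]. The guarantees stated in [9] concern local minimizers for a given covariance matrix. We do not use them below.

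More is known for the Euler contribution $x_i(\Sigma x)_i$, which splits each covariance in half [12, 15]. Robust versions of Euler risk budgeting appear in [4, 8], and asset selection is studied in [2]. Cesarone and Tardella [1] showed that minimizing the largest Euler contribution may require dropping assets. For mean-variance criteria under constant correlation, assets can be selected by ranking [6, 13, 14]. These results do not cover the marginal risk of [19].

In this paper we ask what that marginal risk guarantees when only the variances and a bound on the correlations are known. The contributions are as follows.

First, for distinct variances, we find the smallest and largest possible size of each holding, given positive marginal risks and no information on correlations (Theorem 1). This gives the exact range of the variance of a long-only portfolio with equal marginal risks. It also gives a sharp positive floor on the maximum marginal risk of all long-only portfolios. Euler contributions have no such floor.

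Second, for long-only portfolios with correlations bounded by $\rho\in(0,1]$ in absolute value, the worst case is constant correlation. There we prove that the capital carrying given marginal risks is a concave, increasing function of them (Theorem 2). Minimum-variance models with marginal risk limits thus become convex programs. Without a return term, with equal sparsity weights, and under condition (4) below, JMV has a unique KKT point, and APG converges to it linearly (Theorems 3 and 5).

Third, in the same worst-case setting, we solve the asset selection problem under a cardinality constraint. For every continuous, symmetric, nondecreasing function of the marginal risks, it suffices to sort the variances (Theorem 4). To our knowledge, these are the first global optimality results for this marginal risk with correlated assets that need no branching.

Several tools are classical. Under perfect correlation, our equations are a form of Chandrasekhar's discrete $H$-equation, whose product solution is known [3]. The extremal role of minimum-phase and maximum-phase spectral factors is familiar in control theory [17]. Passing from hidden convexity to gradient domination follows the idea in [7].

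Section 2 introduces the models and the factorization. Section 3 proves the correlation-free bounds. Section 4 develops the worst-case theory, and Sect. 5 treats the algorithm. Examples are given in Sect. 6, and Sect. 7 concludes.

## 2 Preliminaries

There are $n\ge2$ assets with variances $0<d_1\le\dots\le d_n$ and covariances $\sigma_{ij}=C_{ij}\sqrt{d_id_j}$. The correlation matrix $C$ is positive semidefinite with unit diagonal, and may be singular. Let $e$ be the vector of ones and $X=\{x\ge0: e^\top x=1\}$. For a position $x$, we always write $z_i=\sqrt{d_i}\,x_i$. Vector inequalities are componentwise.

**Definition 1** [19] The marginal risk of asset $i$ is
$$MR_i(x;C)=\sum_{j=1}^n\frac{2d_i}{d_i+d_j}\,C_{ij}z_iz_j .$$

The marginal risks sum to the variance $x^\top\Sigma x$. Their maximum is denoted by $\mathrm{MMR}(x;C)$.

We consider the JMV model [9] without a return term and with a common sparsity weight $w>0$:
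$$\min_{x\in X}\ x^\top\Sigma x+\lambda_1\sum_i\big(MR_i(x;C)-\theta\big)^2+\lambda_2\sum_i(2wx_i-w^2x_i^2).$$
Here $\theta$ is a fixed target. Put $\kappa=1-2\lambda_1\theta$. On $X$, the objective differs by a constant from
$$J(x;C)=\sum_i\big(\kappa\, MR_i(x;C)+\lambda_1MR_i(x;C)^2\big)-\lambda_2w^2\|x\|^2 .$$

Fix $\rho\in(0,1]$. Let $\mathcal C_\rho$ be the set of correlation matrices with $|C_{ij}|\le\rho$ for $i\ne j$, so that $\rho=1$ means no information. Put $C^\rho=(1-\rho)I+\rho ee^\top$ and
$$T(x)=MR(x;C^1),\qquad M(x)=MR(x;C^\rho),\qquad\text{so that}\quad M_i(x)=(1-\rho)z_i^2+\rho T_i(x).$$

The first lemma uses the logarithmic barrier of [12, 15].

**Lemma 1** *The map $M$ is a homeomorphism of $\mathbb R^n_+$ onto itself that preserves supports. Its Jacobian is nonsingular on $\mathbb R^n_+\setminus\{0\}$, and it is bi-Lipschitz on compact subsets of that set. The same holds for $T$.*

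**Proof of Lemma 1** We have $M_i=d_iz_i(Qz)_i$, where $Q_{ij}=2C^\rho_{ij}/(d_i+d_j)>0$. The matrix $Q$ is positive semidefinite, because $1/(d_i+d_j)=\int_0^\infty \exp(-d_it)\exp(-d_jt)\,dt$. Since $M_i\ge z_i^2$ on $\mathbb R^n_+$, the map is proper and preserves supports.

Let $m\ge0$ have support $S\neq\emptyset$. On vectors $z\geq 0$ with support $S$, the function
$$\tfrac12z^\top Qz-\sum_{i\in S}\frac{m_i}{d_i}\log z_i$$
is strictly convex and tends to infinity at the boundary and at infinity. Its stationarity equations are $M(x)=m$. Hence $M$ is a proper continuous bijection, and so a homeomorphism.

Let $z\ge0$ be nonzero, so that $Qz>0$. A null vector $u$ of the Jacobian in $z$ satisfies $(Qz)_iu_i+z_i(Qu)_i=0$ for all $i$. It therefore vanishes off the support of $z$. On the support it is annihilated by the positive definite matrix $\operatorname{diag}((Qz)_i/z_i)+Q$, so $u=0$.

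Finally, suppose $\|M(x)-M(x')\|/\|x-x'\|\to0$ along a sequence of pairs in a compact set. By injectivity, a subsequence of the pairs converges to a single point, and the Jacobian there would be singular. The claims for $T$ are the case $\rho=1$. □

The variance weights in Definition 1 give the following identity. For $m\in\mathbb R^n$, set
$$\Phi_m(\xi)=\sum_i\frac{m_i}{d_i^2+\xi^2},\qquad \xi\in\mathbb R .$$

**Lemma 2** *Let $x\in\mathbb R^n$ and $m=MR(x;C)$. Choose real vectors $v_j$ with $v_i^\top v_j=C_{ij}z_iz_j$, and put $G(s)=\sum_jv_j/(s+d_j)$. Then*
$$m_j=2d_j\,v_j^\top G(d_j),\qquad \|G(\mathrm i\xi)\|^2=\Phi_m(\xi).$$

**Proof of Lemma 2** The first identity is Definition 1. For the second, multiply
$$\frac1{(d_i+\mathrm i\xi)(d_j-\mathrm i\xi)}=\frac1{d_i+d_j}\Big(\frac1{d_i+\mathrm i\xi}+\frac1{d_j-\mathrm i\xi}\Big)$$
by $v_i^\top v_j$ and sum. By symmetry, the result is
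$$\sum_i\frac{m_i}{2d_i}\Big(\frac1{d_i+\mathrm i\xi}+\frac1{d_i-\mathrm i\xi}\Big)=\Phi_m(\xi).\qquad\square$$

For $a>0$, let $P_a(\xi)=a/(\pi(a^2+\xi^2))$. This is a probability density, and Poisson's formula gives
$$\int_{\mathbb R} P_a(\xi)\log|c+\mathrm i\xi|\,d\xi=\log(a+c),\qquad c>0. \tag{1}$$
For $y\in\mathbb R^n_+\setminus\{0\}$, define
$$H_y(a)=\exp\Big(\frac12\int_{\mathbb R} P_a(\xi)\log\Phi_y(\xi)\,d\xi\Big).$$

**Lemma 3** *Let $y\in\mathbb R^n_+\setminus\{0\}$ and $x=T^{-1}(y)$. Then*
$$H_y(a)=\sum_j\frac{z_j}{a+d_j},\qquad z_i=\frac{y_i}{2d_iH_y(d_i)},\qquad e^\top x=\frac1\pi\int_0^\infty \frac{H_y(a)}{\sqrt a}\,da. \tag{2}$$
*As functions of $y$:*

(i) *$H_y(a)^2$ is concave, strictly increasing in each coordinate, and homogeneous of degree one;*

(ii) *$e^\top x$ is concave and strictly increasing in each coordinate;*

(iii) *$z_i^2$ and $M_i(x)$ are convex.*

**Proof of Lemma 3** The rational function $h(s)=\sum_jz_j/(s+d_j)$ has nonzero imaginary part off the real axis and is positive on $[0,\infty)$. Thus all its zeros and poles are negative. Lemma 2 with $C=C^1$ gives $|h(\mathrm i\xi)|^2=\Phi_y(\xi)$ and $y_i=2d_iz_ih(d_i)$. Applying (1) to each linear factor gives $h(a)=H_y(a)$. The last formula in (2) follows from
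$$\frac1\pi\int_0^\infty\frac{da}{\sqrt a\,(a+d)}=\frac1{\sqrt d}.$$

The quantity $H_y(a)^2$ is the geometric mean of $\Phi_y$ under the density $P_a$. Geometric means are concave and $\Phi_y$ is linear in $y$, which gives (i). Then $H_y(a)$ is also concave, and (ii) follows by integration.

Finally, $z_i^2=y_i^2/(4d_i^2H_y(d_i)^2)$. The function $u^2/v$ is convex and nonincreasing in $v>0$, so $z_i^2$ is convex by (i). Hence so is $M_i=(1-\rho)z_i^2+\rho y_i$. □

## 3 Correlation-free bounds

In this section the variances are distinct. For $y>0$, the equation
$$\sum_i\frac{y_i}{d_i^2-\zeta^2}=0$$
has exactly one root $\zeta_k$ in each interval $(d_k,d_{k+1})$. Define
$$z_j^\pm(y)=\sqrt{e^\top y}\;\frac{\prod_{k=1}^{n-1}|\zeta_k\pm d_j|}{\prod_{l\ne j}|d_l-d_j|}. \tag{3}$$

**Theorem 1** *Let $d_1<\dots<d_n$ and $y>0$. For every correlation matrix $C$ and every $x\in\mathbb R^n$:*

(i) *if $MR(x;C)\le y$, then $|z_j|\le z_j^+(y)$ for all $j$;*

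(ii) *if $MR(x;C)=y$, then $|z_j|\ge z_j^-(y)$ for all $j$.*

*Both bounds are attained for all $j$ at once. The position with $z=z^-(y)$ has marginal risks $y$ when $C_{ij}\equiv1$. The position with $z=z^+(y)$ has marginal risks $y$ when $C_{ij}=(-1)^{i+j}$.*

**Proof of Theorem 1** Put
$$h_\pm(s)=\sqrt{e^\top y}\;\frac{\prod_k(\zeta_k\mp s)}{\prod_l(s+d_l)} .$$
Comparing zeros, poles and leading coefficients gives $|h_\pm(\mathrm i\xi)|^2=\Phi_y(\xi)$. The residues of $h_-$ and $h_+$ at $-d_j$ are $z_j^-$ and $(-1)^{j-1}z_j^+$, respectively. Use these residues as one-dimensional vectors $v_j$ in Lemma 2. The resulting marginal risks $m$ satisfy $\Phi_m=\Phi_y$, and so $m=y$ because the variances are distinct. This proves attainment. In particular, $y_j=2d_jz_j^-h_-(d_j)$.

Now suppose $MR(x;C)\le y$, and take $G$ from Lemma 2. Set
$$\widetilde G(s)=G(-s)\prod_l\frac{d_l-s}{d_l+s}.$$
Both $G$ and $\widetilde G$ are analytic in the closed right half-plane and are $O(1/|s|)$ at infinity. On the imaginary axis, their norms are at most $|h_-|$. The function $h_-$ has no zeros in that half-plane, and $sh_-(s)$ has a nonzero limit at infinity. The maximum principle, applied to $u^\top G/h_-$ and $u^\top\widetilde G/h_-$ for real unit vectors $u$, gives
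$$\|G(d_j)\|\le h_-(d_j),\qquad\|\widetilde G(d_j)\|\le h_-(d_j).$$
Since
$$\widetilde G(d_j)=\frac{v_j}{2d_j}\prod_{l\ne j}\frac{d_l-d_j}{d_l+d_j},\qquad \|v_j\|=|z_j|,$$
the second inequality is exactly (i). If $MR(x;C)=y$, the first gives
$$y_j=2d_jv_j^\top G(d_j)\le2d_j|z_j|h_-(d_j),$$
which is (ii). □

**Corollary 1** *Let the variances be distinct, and put $b^\pm=\sum_jz_j^\pm(e)/\sqrt{d_j}$. For every correlation matrix $C$ and every $x\in X$,*
$$\mathrm{MMR}(x;C)\ge(b^+)^{-2}.$$
*If all $n$ marginal risks of $x$ are equal, then*
$$n(b^+)^{-2}\le x^\top\Sigma x\le n(b^-)^{-2}.$$
*Each bound is attained for some $C$ and $x$.*

**Proof of Corollary 1** Note that $z^\pm(te)=\sqrt t\,z^\pm(e)$. If $MR(x;C)\le te$ with $t>0$, summing the bounds in (i) gives $1\le\sqrt t\,b^+$. This proves the first claim. If $MR(x;C)=te$, then $t>0$, the variance is $nt$, and (ii) gives $1\ge\sqrt t\,b^-$. For attainment, normalize the two extremal positions. □

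Thus equal marginal risks rule out a perfect hedge when the variances are distinct. The floor can be very small if the variances are close together.

## 4 Worst-case JMV model and theory

From now on, variances may coincide. For $x\ge0$ and $C\in\mathcal C_\rho$, Definition 1 gives $|MR_i(x;C)|\le M_i(x)$, with equality at $C^\rho$. Hence, for $\kappa,\lambda_1\ge0$,
$$\max_{C\in\mathcal C_\rho}J(x;C)=J(x;C^\rho)=:F(x),\qquad \max_{C\in\mathcal C_\rho}\mathrm{MMR}(x;C)=\max_iM_i(x).$$
The results below therefore describe both the worst-case model and the nominal model with constant correlation $\rho$.

### 4.1 Hidden convexity

For $m\ge0$, let $b(m)=e^\top M^{-1}(m)$ be the capital whose marginal risks are $m$. This function is continuous and homogeneous of degree $1/2$. It can be evaluated by the convex minimization in Lemma 1.

**Theorem 2** *The function $b$ is concave and strictly increasing in each coordinate.*

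*Consequently, let $\Omega\subseteq\mathbb R^n_+$ and $f:\Omega\to\mathbb R$ be convex, with $tm\in\Omega$ and $f(tm)\le f(m)$ whenever $m\in\Omega$ and $0<t\le1$. Then the problem*
$$\min\{f(M(x)):x\in X,\ M(x)\in\Omega\}$$
*has the same infimum as the convex program $\min\{f(m):m\in\Omega,\ b(m)\ge1\}$, and all its local minimizers are global.*

**Proof of Theorem 2** We first use a scaling argument of the kind in [18] to show that, for nonzero $x,x'\ge0$,
$$M(x)\le M(x')\quad\Longrightarrow\quad y:=T(x)\le y':=T(x').$$
The support of $y$ is contained in that of $y'$. Suppose that $t=\max_{i:\,y_i>0}y_i/y_i'$ exceeds one, and let $l$ attain the maximum. Lemma 3 gives $H_y\le\sqrt t\,H_{y'}$, so $z_l\ge\sqrt t\,z_l'$ by (2). Hence
$$M_l(x)=(1-\rho)z_l^2+\rho y_l\ge tM_l(x')>M_l(x'),$$
a contradiction. Together with Lemma 3(ii), the implication shows that $b$ is strictly increasing.

Next, put $\hat x=T^{-1}((1-t)y+ty')$ for arbitrary nonzero $x,x'\geq0$ and $t\in[0,1]$. By Lemma 3(iii), $M(\hat x)\le(1-t)M(x)+tM(x')$. Monotonicity and Lemma 3(ii) give
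$$b\big((1-t)M(x)+tM(x')\big)\ge e^\top\hat x\ge(1-t)e^\top x+te^\top x'.$$
This proves concavity, which extends to the origin by continuity.

If $x$ is feasible for the original problem, then $M(x)$ is feasible for the convex program. Conversely, a feasible $m$ gives the feasible portfolio $M^{-1}(m/b(m)^2)$, whose objective is at most $f(m)$. The infima therefore agree. If $x'$ is strictly better than $x$, apply this construction along the segment from $M(x)$ to $M(x')$. It gives a continuous feasible path from $x$ on which the objective is strictly smaller, so $x$ is not a local minimizer. □

Theorem 2 covers the variance $e^\top m$ and the maximum $\max_im_i$. It allows absolute limits $m_i\le u_i$ and, in the nominal model, relative limits $m_i\le\phi_i\,e^\top m$. These are the two kinds of marginal risk control in [19].

### 4.2 Global optimality of the KKT point

We now include the concave sparsity penalty. Assume
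$$\lambda_1>0,\qquad 2\lambda_1\theta\le1,\qquad 0\le\lambda_2w^2\le(1-2\lambda_1\theta)(1-\rho)d_1. \tag{4}$$
Let $N_X(x)$ be the normal cone of $X$, and put $r(x)=\operatorname{dist}(0,\nabla F(x)+N_X(x))$. The KKT points are the zeros of $r$.

**Theorem 3** *Under (4), $F$ has exactly one KKT point $x^*$ on $X$, and it is the global minimizer. There are constants $c_1,c_2>0$ such that*
$$c_1\|x-x^*\|^2\le F(x)-F(x^*)\le c_2\,r(x)^2\qquad\text{for all }x\in X. \tag{5}$$

**Proof of Theorem 3** Write
$$F(x)=\kappa\rho\,e^\top T(x)+\sum_i\Big(\kappa(1-\rho)-\frac{\lambda_2w^2}{d_i}\Big)z_i^2+\lambda_1\|M(x)\|^2 .$$
All coefficients are nonnegative by (4), so $F$ is nondecreasing along rays in $\mathbb R^n_+$.

Let $x^*$ be a global minimizer and $x\in X$. For $t\in(0,1)$, set
$$\hat x_t=T^{-1}\big((1-t)T(x)+tT(x^*)\big),\qquad x_t=\hat x_t/e^\top\hat x_t\in X .$$
Lemma 3 gives $e^\top\hat x_t\ge1$ and $0\le M(\hat x_t)\le(1-t)M(x)+tM(x^*)$. It also shows that the first two terms of $F$ are convex along $\hat x_t$. Therefore
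$$F(x_t)\le F(\hat x_t)\le(1-t)F(x)+tF(x^*)-\lambda_1t(1-t)\|M(x)-M(x^*)\|^2. \tag{6}$$
Using $F(x_t)\ge F(x^*)$, dividing by $1-t$ and letting $t\to1$, we obtain
$$F(x)-F(x^*)\ge\lambda_1\|M(x)-M(x^*)\|^2.$$
Lemma 1 now gives the first inequality in (5).

The points $\hat x_t$ lie in a fixed compact subset of $\mathbb R^n_+\setminus\{0\}$. By Lemma 1, there is a constant $c$, independent of $x$ and $t$, such that $\|x_t-x\|\le ct\|x-x^*\|$. Every $\eta\in N_X(x)$ satisfies $\eta^\top(x_t-x)\le0$. Hence (6) gives
$$t\big(F(x)-F(x^*)\big)\le F(x)-F(x_t)\le ct\,\|\nabla F(x)+\eta\|\,\|x-x^*\|+O(t^2).$$
Letting $t\to0$ yields $F(x)-F(x^*)\le c\,r(x)\|x-x^*\|$. Combined with the first inequality, this proves the second with $c_2=c^2/c_1$. Finally, $r(x)=0$ forces $x=x^*$. □

### 4.3 Sparse asset selection

The sparsity penalty is a substitute for the constraint $\|x\|_0\le K$. We now impose that constraint exactly. The difficulty is that replacing an asset by one of lower variance moves a larger share of each covariance onto the other assets. The next lemma shows that the replacement is still beneficial. The ordering of the variances plays no role in it, or in Lemmas 1–3 and Theorem 2.

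**Lemma 4** *For fixed $m>0$, the capital $b(m)$ is strictly decreasing in each variance $d_j$.*

**Proof of Lemma 4** Regard $M$ as a function of $(z,d)$, so that $b=\sum_iz_i/\sqrt{d_i}$. By Lemma 1 and the implicit function theorem, $z$ is smooth in $(m,d)$. Put $p=\nabla_mb$, which is nonnegative by Theorem 2. The chain rule gives
$$\sum_lp_l\frac{\partial M_l}{\partial z_i}=\frac1{\sqrt{d_i}},\qquad \frac{\partial b}{\partial d_j}=-\frac{z_j}{2d_j^{3/2}}-\sum_lp_l\frac{\partial M_l}{\partial d_j}. \tag{7}$$
Define
$$q(t)=\sum_l\frac{c_l}{t+d_l},\qquad c_l=2\rho\, p_lz_ld_l\ge0 .$$
We have $\partial M_j/\partial d_j\ge0$, and $\partial M_l/\partial d_j=-2\rho z_lz_jd_l/(d_l+d_j)^2$ for $l\ne j$. Also,
$$\frac1{(d+u)^2}\le\frac{3}{8d\,(u+d/3)}\qquad(d,u>0),$$
since this is equivalent to $(d-3u)^2\ge0$. Consequently,
$$\frac1{z_j}\frac{\partial b}{\partial d_j}\le-\frac1{2d_j^{3/2}}+\sum_l\frac{c_l}{(d_j+d_l)^2}\le-\frac1{2d_j^{3/2}}+\frac3{8d_j}\,q(d_j/3). \tag{8}$$
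It suffices to prove
$$q(t)\le(1-1/\pi)\,t^{-1/2}\qquad(t>0), \tag{9}$$
because $\frac{3\sqrt3}{8}(1-1/\pi)<0.45$ then makes the right side of (8) negative.

To prove (9), add an asset $0$ with variance $d_0=t$. Let $y=T(M^{-1}(m))$ and $H=H_y$. In the enlarged market, consider the position whose image under $T$ is $(\varepsilon,y)$. Dots denote right derivatives at $\varepsilon=0$.

The function $1/((t^2+\xi^2)\Phi_y(\xi))$ is bounded, so we may differentiate the definition of $H$ under the integral:
$$\dot H(a)=\tfrac12aH(a)I(a),\qquad I(a)=\frac1\pi\int_{\mathbb R}\frac{d\xi}{(a^2+\xi^2)(t^2+\xi^2)\Phi_y(\xi)} .$$
By (2), $\dot z_0=1/(2tH(t))$ and $\dot z_l\le0$ for $l\ge1$. Since $y_l$ is fixed, $\dot M_l\le0$ for $l\ge1$. Using the first identity in (7), we find
$$0\ge\sum_{l\ge1}p_l\dot M_l=\sum_{i\ge1}\frac{\dot z_i}{\sqrt{d_i}}+q(t)\dot z_0 .$$
Since $\dot H(a)=\sum_{i\ge0}\dot z_i/(a+d_i)$, it follows that
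$$\frac1{\sqrt t}-q(t)\ge\frac1{\dot z_0}\sum_{i\ge0}\frac{\dot z_i}{\sqrt{d_i}}=\frac1\pi\int_0^\infty\frac{at\,H(a)H(t)I(a)}{\sqrt a}\,da. \tag{10}$$

Apply Jensen's inequality to $I(a)$, first with the density $P_a$ and then with $P_t$. By (1),
$$aI(a)\ge\frac1{(a+t)^2H(a)^2},\qquad tI(a)\ge\frac1{(a+t)^2H(t)^2}.$$
Their geometric mean gives $at\,H(a)H(t)I(a)\ge\sqrt{at}/(a+t)^2$. The right side of (10) is therefore at least
$$\frac1\pi\int_0^\infty\frac{\sqrt t}{(a+t)^2}\,da=\frac1{\pi\sqrt t}.$$
This proves (9). □

**Theorem 4** *Let $1\le K\le n$, and let $f:\mathbb R^n_+\to\mathbb R$ be continuous, invariant under permutations, and nondecreasing in each coordinate. Then*
$$\min\{f(M(x)):x\in X,\ \|x\|_0\le K\}$$
*has an optimal solution supported in $\{1,\dots,K\}$.*

**Proof of Theorem 4** An optimal $x$ exists by compactness. Let its support be $i_1<\dots<i_k$, and put $m=M(x)$. Define $m'_s=m_{i_s}$ for $s\le k$ and $m'_s=0$ otherwise. Since $d_s\le d_{i_s}$, Lemma 4 applied to a market of $k$ assets gives $b(m')\ge b(m)=1$. The portfolio $x'=M^{-1}(m'/b(m')^2)$ is feasible and supported in $\{1,\dots,k\}$. It satisfies $f(M(x'))\le f(m')=f(m)$. □

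For $\lambda_2=0$ under (4), the objective $F$ has this form. The cardinality-constrained worst-case model is therefore solved by sorting the variances and finding the unique KKT point on the first $K$ assets.

**Corollary 2** *Let $1_K$ be the indicator vector of $\{1,\dots,K\}$. Then*
$$\min_{x\in X,\ \|x\|_0\le K}\ \max_{C\in\mathcal C_\rho}\mathrm{MMR}(x;C)=b(1_K)^{-2}.$$
*The minimum is attained by $M^{-1}(1_K)/b(1_K)$, which has equal marginal risks on the first $K$ assets under $C^\rho$. This minimizer is unique if $K=n$ or $d_K<d_{K+1}$. For $\rho=1$ and $d_1<\dots<d_K$, it is given by*
$$x_j\ \propto\ \frac1{\sqrt{d_j}}\;\frac{\prod_{k=1}^{K-1}|\zeta_k-d_j|}{\prod_{l\le K,\ l\ne j}|d_l-d_j|},\qquad j\le K,$$
*where $\zeta_k>0$ and the $\zeta_k^2$ are the critical points of $t\mapsto\prod_{l\le K}(t-d_l^2)$.*

**Proof of Corollary 2** Let a feasible $x$ have support $S$, with indicator vector $1_S$, and put $t=\max_iM_i(x)$. Theorem 2 and Lemma 4 give
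$$1=b(M(x))\le\sqrt t\,b(1_S)\le\sqrt t\,b(1_K).$$
By strict monotonicity, equality holds exactly when $M(x)=t1_S$ and the variances in $S$ are $d_1,\dots,d_K$. The formula follows from (3) and Theorem 1 for the first $K$ assets. □

## 5 Accelerated proximal gradient algorithm

Choose $L>0$ and $\ell\ge0$ such that $-\ell I\preceq\nabla^2F\preceq LI$ on the compact convex set $\{2u-v:u,v\in X\}$. This set contains all points generated below. With $\Pi_X$ the Euclidean projection, the method of [9, 16] reads as follows.

**Algorithm 1** Take $x^{-1}=x^0\in X$ and $0\le\beta_k\le\bar\beta<\sqrt{L/(L+\ell)}$. For $k=0,1,\dots$, compute
$$u^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\Pi_X\big(u^k-\tfrac1L\nabla F(u^k)\big).$$

The iteration does not require the change of variables. We combine (5) with the Lyapunov function of [16].

**Theorem 5** *Under (4), for every $x^0\in X$, the iterates converge R-linearly to the global minimizer $x^*$ of $F$.*

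**Proof of Theorem 5** Put $\Delta_k=\|x^k-x^{k-1}\|$. The point $x^{k+1}$ minimizes the $L$-strongly convex function $\nabla F(u^k)^\top x+\frac L2\|x-u^k\|^2$ on $X$. Comparing it with $x^k$ and using the Hessian bounds gives
$$F(x^{k+1})\le F(x^k)+\frac{L+\ell}2\bar\beta^2\Delta_k^2-\frac L2\Delta_{k+1}^2 .$$
Choose $\alpha$ strictly between $(L+\ell)\bar\beta^2/2$ and $L/2$, and set $E_k=F(x^k)-F(x^*)+\alpha\Delta_k^2$. Then, for some $c>0$,
$$E_k-E_{k+1}\ge c(\Delta_k^2+\Delta_{k+1}^2).$$
The projection also gives $L(u^k-x^{k+1})-\nabla F(u^k)\in N_X(x^{k+1})$. Hence $r(x^{k+1})\le(2L+\ell)(\Delta_k+\Delta_{k+1})$. By (5), $E_{k+1}\le c'(E_k-E_{k+1})$ for some $c'>0$. Thus $E_k$ decays geometrically, and $c_1\|x^k-x^*\|^2\le E_k$. □

## 6 Examples

**Example 1 (The bounds).** Take two assets with volatilities 5% and 15%. After rescaling, $d=(1,9)$ and $\zeta_1=\sqrt{41}$. Then $b^-=\sqrt2(\sqrt{41}+3)/12$ and $b^+=2b^-$. Whatever the correlation, a long-only portfolio with equal marginal risks has volatility between approximately 3.19% and 6.38%. At correlation $-1$, by comparison, the portfolio $(3/4,1/4)$ is riskless and has zero Euler contributions. For $\rho=1$ and $K=2$, the portfolio of Corollary 2 is approximately $(0.862,0.138)$.

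**Example 2 (The objective can be nonconvex).** Let $\rho=1$, $\lambda_1=1$, $\theta=1/2$ and $\lambda_2=0$, so that (4) holds. Take $d=(1,N^2,N^4)$ and parametrize $X$ affinely by $(z_2,z_3)$. As $N\to\infty$,
$$F\to1+(z_2^2+2z_2)^2+\big(z_3^2+2z_3(1+z_2)\big)^2 .$$
At $(0,4)$, $(1,3)$ and $(2,2)$, the limits are $577$, $451$ and $321$. Since $451>(577+321)/2$, the function $F$ is not convex on $X$ for large $N$.

**Example 3 (The variance weights are essential).** Take $d=(4,25)$, correlation $1$ and $x=(1-u,u)$. The Euler contributions are $4+2u-6u^2$ and $10u+15u^2$. Their maximum has two strict local minimizers: $u=0$, with value $4$, and the equal-contribution point $u=2/7$, with value $200/49>4$. Thus both Theorem 2 and Corollary 2 fail for Euler contributions.

## 7 Conclusion

The marginal risk of Zhu, Li and Sun admits a spectral factorization. For distinct variances, this gives sharp bounds on holdings and risk that hold for all correlations. For long-only portfolios with bounded correlations, it reveals hidden convexity in the worst-case model and reduces asset selection to sorting the variances.

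The optimization results do not cover a return term, unequal sparsity weights, or a general nominal correlation matrix. The constants in the linear rate depend on the instance. It remains open which other correlation structures make the capital function concave.
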